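\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\Hm}{\mathcal H}
\newcommand{\herm}{\mathsf H}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Separation Capacity Bounds for\\ Scattering Networks on Low-Dimensional Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"aberle and B\"olcskei bounded the separation capacity of a monomial scattering layer from below, by means of a restricted isometry constant for sparse signals and of condition numbers for polynomially parametrized rectifiable sets. We give a short proof of both bounds, starting from the definition of capacity. The matrices in the bounds are Gram matrices of polynomial coefficients, and their ranks, over $\C$ in the first model and after taking real parts in the second, determine the capacity exactly. The bounds then reduce to the fact that a positive definite matrix has full rank. The accompanying upper bounds for networks of arbitrary depth follow by a dimension count.
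\end{abstract}

\section{Introduction}
Cover's separation capacity \cite{cover} measures a feature extractor by the number of data points for which half of all binary labelings can still be realized by a hyperplane in feature space. H\"aberle and B\"olcskei studied this quantity for scattering networks \cite{mallat,wb} in \cite{hb-scat}, and extended it to low-dimensional datasets in \cite{hb-count}. In \cite{hb}, they combined the two settings for pooling-free networks with a monomial nonlinearity. Their main lower bounds, \cite[Theorems 3.5 and 3.8]{hb}, estimate the first-layer capacity through the conditioning of matrices $Q$ that depend on the filters and on a parametrization of the data.

The proof in \cite{hb} expresses the capacity through ranks of second-moment matrices and bounds each rank by a quotient of traces. It evaluates the traces as integrals of a kernel, transports the integrals to the parameter domain by the area formula, and extracts the condition number by Jacobian estimates and trace--eigenvalue inequalities. Its starting point is a formula from \cite{hb-count} for the capacity in terms of linear spans. That formula rests on dichotomy counts for degenerate configurations \cite[Theorem 2.1]{hb-count}, obtained from Winder's formula and a deletion--contraction induction.

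This note makes two contributions. The first is a proof that needs no moment computation, area formula, or count of degenerate configurations. On each piece of the dataset, the layer is a matrix $B$ applied to a vector of monomials, and $Q=B^\herm B$. If $Q$ is singular, the claimed bound is vacuous. If it is not, then $B$ is injective, so the features span as many dimensions as the monomials do, and this is all that the bound requires. The second contribution comes from the same argument: the capacity equals $4\min\rank Q$ for sparse signals and $2\min\rank\Re Q$ for rectifiable sets, the minima being over the pieces. Once the matrices $Q$ are invertible, better conditioning therefore does not raise the first-layer capacity.

The span formula itself, Proposition \ref{prop:span} below, is due to H\"aberle and B\"olcskei \cite{hb-scat,hb-count}; versions of it appear in \cite[Corollary 2.9.1 and Proposition 3.1]{hb}. We prove the case we need in full. The almost-everywhere independence step follows \cite{hb-scat}, and the standard device of a generic projection takes the place of \cite[Theorem 2.1]{hb-count}. The monomial expansions and the matrices $Q$ are those of \cite{hb}. No result of these three papers is assumed.

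Section \ref{sec:span} proves the span formula. Section \ref{sec:nets} deduces the two lower bounds and then the upper bounds \cite[Theorems 3.3 and 3.7]{hb}, thereby covering all four theorems of \cite{hb}. Appendix \ref{app:cover} recalls the proof of Cover's count.

\paragraph{Notation.}
Lebesgue and Hausdorff measure of dimension $m\geq1$ are denoted by $\mathcal L^m$ and $\Hm^m$, and $\C^n$ is identified with $\R^{2n}$ where needed. The vector $v_{n,d}(z)=(z^\alpha)_{|\alpha|=d}$ lists the monomials of degree $d$ in $z\in\C^n$. We write $\widehat f=F_Mf$ for the discrete Fourier transform on $\mathbb Z/M\mathbb Z$, normalized so that $F_MF_M^\herm=MI$. The real part $\Re Q$ of a matrix is taken entrywise.

\section{Separation capacity of piecewise polynomial maps}\label{sec:span}
A dichotomy $\varepsilon\in\{\pm1\}^N$ of vectors $y_1,\dots,y_N$ is \emph{separable} if some real linear functional $\ell$ satisfies $\varepsilon_i\ell(y_i)>0$ for all $i$. On $\C^{M'}$, these functionals are the maps $\Re\langle\cdot,w\rangle$.

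\begin{definition}[Separation capacity, \cite{hb-count}]
Let $E\subseteq\C^M$ be measurable with $\Hm^m(E)>0$, and let $\Phi\colon E\to\C^{M'}$. The capacity $\SC^m(\Phi)$ is the largest $N$ such that $\Phi(f_1),\dots,\Phi(f_N)$ have at least $2^{N-1}$ separable dichotomies for $(\Hm^m)^N$-a.e.\ $(f_1,\dots,f_N)\in E^N$. It is zero if no $N\geq 1$ qualifies.
\end{definition}

Vectors in an $r$-dimensional real space, $r\geq1$, are in \emph{general position} if any $r$ or fewer of them are linearly independent. By the function-counting theorem \cite{cover}, $N$ such vectors have exactly
\begin{equation}\label{eq:cover}
C(N,r)=2\sum_{k=0}^{r-1}\binom{N-1}{k}
\end{equation}
separable dichotomies. The symmetry of the binomial coefficients gives $C(N,r)=2^{N-1}$ for $N=2r$, and $C(N,r)<2^{N-1}$ for $N>2r$. We also use two elementary facts: the zero set of a nonzero polynomial on $\R^m$ is $\mathcal L^m$-null, and Lipschitz maps preserve $\Hm^m$-null sets.

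By a \emph{parametrization} of $E$ we mean countably many bi-Lipschitz bijections $\psi_j\colon K_j\to E_j\subseteq E$, with $K_j\subseteq\R^m$ closed and $\mathcal L^m(K_j)>0$, such that $\Hm^m(E\setminus\bigcup_jE_j)=0$.\footnote{Null pieces are discarded. This is implicit in \cite{hb}, where they would give quotients $0/0$.} The pieces may overlap. Each has positive $\Hm^m$-measure, and $\Hm^m$ is $\sigma$-finite on $E$.

\begin{proposition}[Span formula]\label{prop:span}
Let $\{\psi_j\}$ parametrize $E$, and suppose that $\Phi\circ\psi_j$ agrees on $K_j$ with a polynomial map $P_j\colon\R^m\to\C^{M'}$, for each $j$. With $V_j=\spn_\R P_j(\R^m)$, we have
\[
\SC^m(\Phi)=2\min_j\dim_\R V_j .
\]
\end{proposition}

\begin{proof}
Let $r=\dim_\R V_{j_0}$ be the minimum. If $r=0$, then $\Phi$ vanishes on $E_{j_0}$, tuples from $E_{j_0}$ have no separable dichotomy, and the capacity is zero. Assume $r\geq1$.

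Let $W\subseteq\C^{M'}$ be a real subspace of dimension less than $r$. For each $j$, some real functional $\ell$ vanishes on $W$ but not on $V_j$. Then $\Phi^{-1}(W)\cap E_j$ lies in the image under $\psi_j$ of the zeros of the nonzero polynomial $\ell\circ P_j$. Hence $\Phi^{-1}(W)$ is null. By Tonelli's theorem, integrating first over $f_i$, the tuples for which $\Phi(f_i)$ lies in the real span of fewer than $r$ of the other $\Phi(f_k)$ form a null set. Thus, for every $N$ and a.e.\ tuple in $E^N$,
\begin{equation}\label{eq:indep}
\text{any $r$ or fewer of }\Phi(f_1),\dots,\Phi(f_N)\text{ are linearly independent over }\R .
\end{equation}

Let $N=2r$, and fix a tuple satisfying \eqref{eq:indep}. Some real linear map $\pi\colon\C^{M'}\to\R^r$ puts its features in general position, because the finitely many determinants that must not vanish are nonzero polynomials in the entries of $\pi$. By \eqref{eq:cover}, functionals of the form $\ell\circ\pi$ already separate $2^{N-1}$ dichotomies.

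Now let $N>2r$. The set $E_{j_0}^N$ has positive measure, and by \eqref{eq:indep} the features of almost every tuple in it are in general position in $V_{j_0}$. They have only $C(N,r)<2^{N-1}$ separable dichotomies.
\end{proof}

\section{Application: Capacity bounds for scattering networks}\label{sec:nets}
\subsection{Network model}
Fix an integer $d\geq1$ and a finite family of filters $\chi,\{g_\lambda\}_{\lambda\in\Lambda}$ on $\mathbb Z/M\mathbb Z$. The node $\lambda$ computes the pointwise power $U[\lambda]f=(f*g_\lambda)^d$, and the first-layer feature map is
\[
\Phi^1(f)=\bigl((U[\lambda]f)*\chi\bigr)_{\lambda\in\Lambda}.
\]
We impose no frame condition. In particular, $\widehat\chi\equiv1$ is allowed and gives the unfiltered map called $\Phi_1$ in \cite{hb}.

The entries of $F_MU[\lambda]f$ are homogeneous polynomials of degree $d$ in $\widehat f$, so $F_MU[\lambda]f=A_\lambda v_{M,d}(\widehat f)$ for a unique matrix $A_\lambda$. As in \cite{hb}, put
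\[
A_{\Lambda,\chi}=\frac1M\sum_{\lambda\in\Lambda}\bigl(\diag(\widehat\chi)A_\lambda\bigr)^\herm\bigl(\diag(\widehat\chi)A_\lambda\bigr).
\]
Stacking the blocks $F_M^{-1}\diag(\widehat\chi)A_\lambda$ vertically gives a matrix $L$ with
\begin{equation}\label{eq:gram}
\Phi^1(f)=L\,v_{M,d}(\widehat f),\qquad L^\herm L=A_{\Lambda,\chi}.
\end{equation}

The bounds of \cite{hb} also involve the quotient $\tau(C)=(\Tr C)^2/\Tr(C^2)$ for certain nonzero Hermitian matrices $C$. Only the size of these matrices will matter: the Cauchy--Schwarz inequality for the eigenvalues gives
\begin{equation}\label{eq:tau}
\tau(C)\leq D\qquad\text{if $C$ is a $D\times D$ matrix.}
\end{equation}

\subsection{Sparse signals}
Let $\{\xi_k\}_{k\in\mathcal K}$ be a finite or countable frame for $\C^M$ in which any $s$ vectors are linearly independent. For finite $S\subseteq\mathcal K$, let $\Xi_S$ have columns $\xi_k$, $k\in S$, and define $T_S$ and $Q_S$ by
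\[
v_{M,d}(F_M\Xi_Sz)=T_S\,v_{|S|,d}(z),\qquad Q_S=T_S^\herm A_{\Lambda,\chi}T_S .
\]
The dataset is $E=\bigcup_{|S|=s}E_S$, where $E_S=\Xi_S\C^s$. Set $D=\binom{s-1+d}{d}$.

For finite $\mathcal K$, let $\delta$ be the $D$th restricted isometry constant of $Q_{\mathcal K}^{1/2}$, that is, the least $\delta\geq0$ such that
\begin{equation}\label{eq:rip}
(1-\delta)\|u\|^2\leq u^\herm Q_{\mathcal K}u\leq(1+\delta)\|u\|^2\qquad\text{whenever }|\supp u|\leq D .
\end{equation}
Finally, let $C_{S,j}=\int_{K_{S,j}}v_{s,d}(z)v_{s,d}(z)^\herm\,\mathrm d\mathcal L^{2s}(z)$, where the $K_{S,j}\subset\C^s$ are arbitrary compact sets of positive measure. The inequality in the next theorem is \cite[Theorem 3.5]{hb} for $\widehat\chi\equiv1$, and \cite[Corollary 3.5.1]{hb} in general.

\begin{theorem}\label{thm:sparse}
On the set of $s$-sparse signals,
\[
\SC^{2s}(\Phi^1)=4\min_{|S|=s}\rank Q_S .
\]
In particular, if $\mathcal K$ is finite and $\delta<1$, then
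\[
\SC^{2s}(\Phi^1)=4D\geq\left(\frac{1-\delta}{1+\delta}\right)^2\min_{|S|=s}\inf_j\,2\tau(C_{S,j}).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:span} to the maps $\Xi_S\colon\C^s\to E_S$. By \eqref{eq:gram}, $P_S(z)=LT_Sv_{s,d}(z)$ and $Q_S=(LT_S)^\herm LT_S$. Since $v_{s,d}(e^{i\pi/(2d)}z)=i\,v_{s,d}(z)$, the real span of $v_{s,d}(\C^s)$ equals its complex span. The latter is $\C^D$, as distinct monomials are linearly independent. Thus $V_S=LT_S\C^D$ has real dimension $2\rank Q_S$, which proves the formula.

Setting the variables outside $S$ to zero shows that $T_S$ consists of $D$ columns of $T_{\mathcal K}$. Hence $Q_S$ is a principal $D\times D$ submatrix of $Q_{\mathcal K}$. If $\delta<1$, it is positive definite by \eqref{eq:rip}, and the capacity is $4D$. The right-hand side of the inequality is at most $2D$ by \eqref{eq:tau}.
\end{proof}

The filters thus attain the value $4D$, which no choice can exceed, exactly when every $Q_S$ with $|S|=s$ is invertible.

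\begin{remark}
This condition is strictly weaker than $\delta<1$. Let $M$ be prime, $2\leq d<M$, $s=2$, and $\widehat\chi\equiv1$. Let $\widehat{\xi_0},\dots,\widehat{\xi_{M-1}}$ be the standard basis, and take one filter whose Fourier transform vanishes nowhere. For $S=\{a,b\}$, the column of $LT_S$ belonging to $z_a^{d-l}z_b^{l}$ is a nonzero multiple of the character of frequency $da+l(b-a)$. These $d+1$ frequencies are distinct modulo $M$, so the capacity is $4D$. However, the columns of $LT_{\mathcal K}$ belonging to $z_0^{d-1}z_2$ and $z_0^{d-2}z_1^2$ are parallel, so $\delta\geq1$.
\end{remark}

\subsection{Rectifiable sets}
Let $E\subseteq\C^M$ be parametrized by $t$-bi-Lipschitz polynomial maps $\psi_j\colon K_j\to E_j$ of degrees $n_j$, where $t\geq1$ and the $K_j\subset\R^s$ are compact. The vector $w_j(x)=(x^\alpha)_{|\alpha|\leq n_jd}$ has $D_j=\binom{s+n_jd}{s}$ entries. Define $T_j$, $Q_j$, and $M_j$ by
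\[
v_{M,d}(F_M\psi_j(x))=T_jw_j(x),\qquad Q_j=T_j^\herm A_{\Lambda,\chi}T_j,\qquad M_j=\int_{K_j}w_j(x)w_j(x)^{\mathsf T}\,\mathrm dx .
\]
Parts (a) and (b) below are \cite[Theorem 3.8]{hb} for $\widehat\chi\equiv1$, and \cite[Corollary 3.8.1]{hb} in general.

\begin{theorem}\label{thm:rect}
On the set $E$,
\[
\SC^s(\Phi^1)=2\min_j\rank\Re Q_j .
\]
In particular, the following statements hold.
\begin{enumerate}
\item[(a)] If $\Phi^1$ vanishes $\Hm^s$-a.e.\ on some $E_j$, then $\SC^s(\Phi^1)=0$.
\item[(b)] Otherwise, $\lambda_{\max}(Q_j)>0$ for every $j$, and
\[
\SC^s(\Phi^1)\geq t^{-4s}\inf_j\left(\frac{\lambda_{\min}(Q_j)}{\lambda_{\max}(Q_j)}\right)^2 2\tau(M_j).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gram}, $P_j(x)=LT_jw_j(x)$. The vectors $w_j(x)$, $x\in\R^s$, span $\R^{D_j}$, so $V_j=LT_j\R^{D_j}$. For real $u$,
\begin{equation}\label{eq:real}
\|LT_ju\|^2=u^\herm Q_ju=u^{\mathsf T}(\Re Q_j)u .
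\end{equation}
Thus $LT_j$ and the positive semidefinite matrix $\Re Q_j$ have the same kernel in $\R^{D_j}$, and $\dim_\R V_j=\rank\Re Q_j$. Proposition \ref{prop:span} gives the formula.

In case (a), $P_j$ vanishes a.e.\ on $K_j$, hence identically, and $V_j=\{0\}$. In case (b), $LT_j\neq0$, so $\lambda_{\max}(Q_j)>0$. As $t\geq1$, it suffices to show that the $j$th term of the infimum is at most $2\rank\Re Q_j$. If $Q_j$ is singular, that term is zero. Otherwise, $\Re Q_j$ is positive definite by \eqref{eq:real} and has rank $D_j$, while the term is at most $2D_j$ by \eqref{eq:tau}.
\end{proof}

Whenever the bound in (b) is positive, the capacity is therefore exactly $2\min_jD_j$, regardless of $t$, the domains $K_j$, and the values of the condition numbers.

\subsection{Networks of arbitrary depth}
For a path $q=(\lambda_1,\dots,\lambda_n)$, let $U[q]=U[\lambda_n]\cdots U[\lambda_1]$, and let $U[e]$ be the identity for the empty path $e$. The network $\Phi$ of depth $n_{\mathrm d}$ outputs $(U[q]f)*\chi$ for all paths of length at most $n_{\mathrm d}$.

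We treat both data models together, with $j$ standing for $S$ in the sparse model. Set $D_{j,n}=\binom{s-1+d^n}{d^n}$ in the sparse model and $D_{j,n}=\binom{s+n_jd^n}{s}$ in the rectifiable model. Writing $\langle H\rangle_d$ for the $d$-fold sumset of $H\subseteq\mathbb Z/M\mathbb Z$, define
\[
\Sigma_{j,p}=\bigcup_{f\in E_j}\supp\widehat{U[p]f},\qquad H_{j,e}=\Sigma_{j,e},\qquad H_{j,(p,\lambda)}=\bigl\langle\Sigma_{j,p}\cap\supp\widehat{g_\lambda}\bigr\rangle_d .
\]

\begin{theorem}\label{thm:upper}
With $m=2s$ in the sparse model and $m=s$ in the rectifiable model,
\[
\SC^m(\Phi)\leq4\min_j\sum_{n=0}^{n_{\mathrm d}}\sum_{q\in\Lambda^n}\min\bigl\{D_{j,n},\,|H_{j,q}\cap\supp\widehat\chi|\bigr\}.
\]
\end{theorem}

\begin{proof}
For $q\in\Lambda^n$, let $W_{j,q}$ be the complex span of the outputs $(U[q]f)*\chi$, $f\in E_j$. As a function of the parameter, this output is a homogeneous polynomial of degree $d^n$ on $\C^s$ in the sparse model, and a polynomial of degree at most $n_jd^n$ on $\R^s$ in the rectifiable model. It lies in the span of its $D_{j,n}$ coefficient vectors. By the convolution theorem, its Fourier transform is supported in $H_{j,q}\cap\supp\widehat\chi$. Hence $\dim_\C W_{j,q}$ is at most the summand indexed by $q$.

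A real functional that annihilates $P_j(K_j)$ annihilates $P_j(\R^m)$, since $K_j$ has positive measure. Therefore $V_j=\spn_\R\Phi(E_j)\subseteq\bigoplus_qW_{j,q}$, so that $\dim_\R V_j\leq2\sum_q\dim_\C W_{j,q}$. Now apply Proposition \ref{prop:span}.
\end{proof}

For rectifiable sets, this is \cite[Theorem 3.7]{hb}. For sparse signals, $H_{S,e}=\bigcup_{k\in S}\supp\widehat{\xi_k}$, and \cite[Theorem 3.3]{hb} follows on omitting $D_{S,n}$ from the minimum for $n\neq1$ and enlarging $H_{S,q}$ to $\langle\supp\widehat{g_{\lambda_n}}\rangle_d$ for $n\geq2$.

\appendix
\section{Function-counting theorem}\label{app:cover}
For completeness, we include the classical proof of \eqref{eq:cover}, which goes back to Schl\"afli; see \cite{cover}. Let $y_1,\dots,y_N\in\R^r$ be in general position. If $N=1$ or $r=1$, exactly two dichotomies are separable. Otherwise, the weight vectors realizing a given separable dichotomy of $y_1,\dots,y_{N-1}$ form an open convex cone. This dichotomy has two separable extensions to $y_N$ if the cone meets $y_N^\perp$, and one if it does not. The cones that meet $y_N^\perp$ correspond to the separable dichotomies of the orthogonal projections of $y_1,\dots,y_{N-1}$ onto $y_N^\perp$, which are in general position in that $(r-1)$-dimensional space. By induction on $N$, the count is $C(N-1,r)+C(N-1,r-1)$, and this equals $C(N,r)$ by Pascal's rule.

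\end{document}
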